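# Non-Interactive Verifiable Differential Privacy with Colluding and Omitted Data Providers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentially private (DP) release can be verified without interaction if the data providers supply the random seeds. Existing guarantees of this kind need every provider to be honest and present. We consider an analyst who sees all records and seeds and then replaces or omits $t$ of the $m$ submissions.

We assume a public random string independent of the honest records, and a one-round collective coin on which the same adversary has influence $\tau\le 1/50$. Then every $\varepsilon$-DP mechanism with finite range has an exact implementation, $6\varepsilon$-DP given the string, in which the analyst raises the probability of any fixed event by a factor of at most $e^{2t\varepsilon+25\tau}$. The bound does not depend on the range. A similar result holds for $(\varepsilon,\delta)$-DP when $t\varepsilon\le1$, with additive error $O(tm^{2t}\delta)$.

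For the median, with $t\varepsilon$ small and $m$ at least a constant times $\varepsilon^{-1}\log|\text{range}|$, the exponent is optimal up to a constant among one-message schemes with this privacy, against unbounded adversaries. Our circuits have size linear in the range and add negligible rounding error.

## 1 Introduction

Differential privacy [DMNS06] protects individuals by randomizing published statistics. The same randomness lets a dishonest analyst pass off a chosen result as noise. Verifiable DP [NFPH15, BC23, BGKW24] asks the analyst to prove that the mechanism was followed. The coins must then be hidden from the public and also be outside the analyst's control. The usual solution tosses public coins after the analyst has committed to the data and to a secret.

Kwon and Fan [KF25] remove this interaction for the exponential mechanism. Each provider commits to a record and a seed, and opens both to the analyst. A zk-SNARK shows that the output was sampled using the sum of the seeds. Their model excludes deviating providers.

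That assumption is essential to their scheme. One provider who learns the other seeds from the analyst and submits last can select any candidate of nonzero weight. Collecting all commitments first prevents this, but then one unopened commitment blocks the release. If a single omission is allowed, the analyst chooses among $m$ independent seeds. Hashing the submissions does not help, because each attempt still gives a fresh sample.

This paper determines how much manipulation is unavoidable. The benchmark is a trusted curator with hidden coins, against whom $t$ providers can change probabilities by up to $e^{t\varepsilon}$ by lying about their records. We show that the additional cost is that of flipping one collective coin, however many outputs the mechanism has.

**Our Contributions.** The upper bounds assume a finite range, a public random string independent of the honest records, and a coin of influence $\tau\le1/50$. The string may be known to the adversary in advance.

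1. **A Compiler for Pure DP:** Every $\varepsilon$-DP mechanism can be implemented with its exact output distribution so that no fixed event becomes more than $e^{2t\varepsilon+25\tau}$ times likelier. Privacy given the public string is $6\varepsilon$. For the exponential mechanism with any real-valued utility, the bounds are $e^{t\varepsilon+25\tau}$ and $3\varepsilon$ (Theorems 5.3, 5.4 and 5.7).

2. **A Compiler for Approximate DP:** If $t\varepsilon\le1$, the result extends to $(\varepsilon,\delta)$-DP with exponent $4t\varepsilon+25\tau$ and additive errors $O(tm^{2t}\delta)$. This needs a new step. For $d$ counting queries, every scheme that reads only the sum of the records and resists one colluder has error $\Omega(\min(d,m))$ (Theorem 6.3).

3. **Matching Lower Bounds:** Consider the median mechanism on $n\ge4$ candidates, with $t\varepsilon\le1$ and $m\ge(4/\varepsilon)\ln(3n)+2$. Let the privacy given the public string be $\varepsilon'\in[3\varepsilon,1]$. If the best coin has influence $\tau^*<1/50$, then the best exponent against an unbounded adversary is $\Theta(t\varepsilon+\tau^*\varepsilon/\varepsilon')$ (Corollary 6.2).

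4. **A zk-SNARK Realization:** With the majority coin, the circuit computes the weights of the $n$ candidates, checks the commitments, and uses $mn\cdot\mathrm{poly}(K)$ further gates at precision $K$. Rounding adds error $n2^{-\Omega(K)}$ (Theorems 5.5 and 5.6).

For pure DP, known coins give the following exponents.

| Adversary | Condition | Exponent |
|---|---|---|
| Coalition chosen before the seeds are drawn | $t\le cm/\log^2m$ | $O(t\varepsilon+t\log^2m/m)$ |
| Corruptions or omissions chosen after seeing the seeds | $t\le\sqrt m/100$ | $O(t\varepsilon+t/\sqrt m)$ |

The first row matches the trusted curator's exponent up to a constant whenever $\varepsilon\ge\log^2m/m$. The second row is tight in the setting of item 3 with $\varepsilon'=O(\varepsilon)$, even for an analyst who has no accomplices and only omits submissions.

### 1.1 Related Works

**Verifiable Differential Privacy.** The protocols of [BC23, BGKW24, BTF+25] use coins supplied after commitment, by a verifier or a beacon. In the local model, Sun, Imola and He [SIH26] analyze resampling and selective dropout by clients, and prevent resampling with an extra message. The closest model to ours is that of [KF25]. We know of no earlier guarantee in that model against a deviating provider.

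**Collective Coin Flipping.** Ben-Or and Linial [BL85] introduced coalition influence. We use Meka's explicit version [Mek17] of the Ajtai–Linial function [AL93]. The $\sqrt m$ barrier for a single coin under adaptive attacks is known [BB98, GKP15], and we include a proof of the form we need. Jointly generating a whole seed is more expensive: one-round protocols for $k$ uniform bits tolerate only $O(m/k)$ colluders [CGRS25]. Our bounds avoid this factor. Dodis et al. [DLMV12] study DP with biased bits.

**Public and Secret Noise.** The Poisson private representation of Liu, Chen, Özgür and Li [LCOL24] simulates any mechanism exactly while making part of its randomness public. Kalinin and Pagh [KP26] use public dithering for Gaussian noise. Our sampler follows this idea. What is new is its analysis when an adversary sees the secret part and tampers with both it and the data.

**Lipschitz Filters.** Repairing the sensitivity of a function goes back to [JR13]. Repairs that use only deletions appear in [CD20, LRSS25], and a union bound over deletions appears in [GKK+23]. Our filter applies these ideas to the probability of each output.

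### 1.2 Technique Overview of Our Approach

We sample by a race. Candidate $y$ receives an exponential random variable $E_y$, and the smallest ratio of $E_y$ to the probability of $y$ wins. Under pure DP, all nearby databases give almost the same ratios at once. Choosing a database after seeing the coins therefore gains little.

We factor $E_y=s_yU_y^{\sigma}$, where $s_y$ is public and $U_y$ is a secret uniform variable built from collective coins. The adversary may control many of these coins across the range. However, even its best choice for one candidate is no better than changing that candidate's rate by a factor $1\pm O(\tau)$. Winning probabilities are ratios of rates, so no union bound over candidates is needed.

Under approximate DP, each nearby database has its own set of exceptional outputs, and these sets may cover the range. A max–min filter over deletions gives one error term that serves all nearby databases.

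For the converse, privacy forces the output to remain uncertain given the public string. Any implementation therefore contains a collective coin.

## 2 Preliminaries

### 2.1 Notations

Records lie in a finite set $\mathcal X$, and $\bot$ denotes a missing record. Put $\mathcal X_\bot=\mathcal X\cup\{\bot\}$ and $[m]=\{1,\dots,m\}$, with $m\ge3$. For $x\in\mathcal X_\bot^m$, the database $x\setminus T$ has $\bot$ in the positions $T$. Distances are Hamming distances.

The range $\mathcal R$ has $n$ elements. For $f:\mathcal R\to\mathbb R$, write $f(S)=\sum_{y\in S}f(y)$. Asymptotic notation hides absolute constants. Events are assumed measurable, which is automatic for schemes that read finitely many bits.

### 2.2 Background on Security and Cryptography

We use a computationally binding and hiding commitment scheme. We also use a zk-SNARK, such as [Gro16], with perfect completeness, adaptive knowledge soundness and zero knowledge. Two results on Boolean functions are needed.

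**Fact 2.1** ([Mek17, Theorem 1.2]). There is a polynomial-time function $g:\{0,1\}^m\to\{0,1\}$ with $\Pr[g=1]\in[0.4,0.6]$ and the following property. For every $B\subseteq[m]$, uniform bits outside $B$ leave $g$ undetermined with probability $O(|B|\log^2m/m)$.

**Fact 2.2** (a standard consequence of [Har66]). There is $c_0>0$ such that every subset of $\{0,1\}^m$ of density $\alpha$ has an outer vertex boundary of density at least $c_0\alpha(1-\alpha)/\sqrt m$.

### 2.3 Background on Privacy

For a mechanism $\mathcal M$, let $p_x(y)=\Pr[\mathcal M(x)=y]$. It is $(\varepsilon,\delta)$-DP if $p_{x'}(S)\le e^\varepsilon p_x(S)+\delta$ for all $S$ and all $x,x'\in\mathcal X_\bot^m$ at distance one. A mechanism on $\mathcal X^m$ extends to this domain by reading $\bot$ as a default record. At distance $k$, group privacy gives
$$\sum_y\big(p_{x'}(y)-e^{k\varepsilon}p_x(y)\big)_+\le ke^{k\varepsilon}\delta.\tag{1}$$

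For a utility $u$ of sensitivity $\Delta u$, the exponential mechanism [MT07] has $p_x(y)\propto\exp(\varepsilon u(x,y)/(2\Delta u))$. The *median mechanism* is the case $\mathcal X=\mathcal R=\{0,\dots,n-1\}$ and $u(x,y)=-\big|\#\{i:x_i<y\}-m/2\big|$, with $\Delta u=1$.

### 2.4 Sampling by a Race

Among independent exponential variables with rates $\lambda_y$, variable $y$ is smallest with probability $\lambda_y/\sum_{y'}\lambda_{y'}$. A variable of rate zero equals $+\infty$.

## 3 Security Model

**Data Providers** each send one message. Provider $i$ holds a record $x_i$ and an independent uniform bit string $r_i$, its seed. Its submission is $w_i=(x_i,r_i)$. Seeds are infinite until Theorem 5.5.

**The Data Analyst** receives the submissions and publishes $F(\omega,w)$. Here $F$ is a deterministic *rule*, also defined when some $w_i=\bot$. The *public string* $\omega$ is independent of the honest records and seeds. Any local processing by providers can be absorbed into $F$.

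**The Verifier** sees $\omega$, the result, the proof and the board.

**The Bulletin Board** has one authenticated slot per provider. There is no later beacon, and providers share no secrets.

We consider three attack models with budget $t\ge1$.

- *Static:* A set $B$ of at most $t$ providers is chosen as a function of $(x,\omega)$. After seeing $w$, the adversary replaces their submissions by arbitrary submissions or by $\bot$.
- *Adaptive:* The same, but $B$ is also chosen after seeing $w$.
- *Omission:* After seeing $w$, the adversary replaces at most $t$ submissions by $\bot$.

The resulting vectors, including $w$ itself, are called *attainable*. Let $\mathsf{Out}$ be the set of values of $F(\omega,\cdot)$ on attainable vectors. Providers who are merely offline count toward $t$.

**Definition 3.1 (Faithfulness).** A rule is $(\eta,\beta)$-faithful to $\mathcal M$ if, for all $x\in\mathcal X^m$, all $S\subseteq\mathcal R$ and all choices of $B$ in the static model,
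$$\Pr[\mathsf{Out}\cap S\ne\emptyset]\le e^\eta p_x(S)+\beta,$$
$$\Pr[\mathsf{Out}=\{y\}\text{ for some }y\in S]\ge e^{-\eta}p_x(S)-\beta.$$
Probabilities are over $\omega$ and the seeds. The *manipulability* $\mathrm{man}(F)$ is the supremum of $\Pr[|\mathsf{Out}|>1]$ over $x$ and $B$.

The event $S$ is fixed independently of $\omega$. Taking $S=\mathcal R$ gives $\mathrm{man}(F)\le\eta+\beta$. Outside an event of that probability, the analyst has only one valid result, whatever its goal. As in [KF25], an analyst can still refuse to publish, or disclose the data by other means.

**Definition 3.2 (Privacy).** In a *blind deviation*, a fixed set $B$ of at most $t$ providers deviates without seeing the other seeds. Each member is either absent or submits a fixed record, with a seed that may depend on $\omega$. In the omission model, all members are absent. A rule is $(\varepsilon',\delta')$-private if, under every blind deviation, the pair $(\omega,\text{output})$ is $(\varepsilon',\delta')$-DP in the records outside $B$.

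**Definition 3.3 (Coin).** A coin is a Boolean function of the $m$ seeds, any of which may be $\bot$. It is *fair* if it is unbiased on honest seeds. It is *open* at $r$ if it takes both values on the seed vectors attainable from $r$. Its *influence* is the probability of being open, maximized over $B$ in the static model. Let $\tau^*$ be the infimum of the influences of fair coins.

Lemma A.3 shows that $\tau^*=O(t\log^2m/m)$ in the static model and $\tau^*=\Theta(\min(1,t/\sqrt m))$ in the other two.

## 4 The Verifiable Mechanism

Fix an attack model, a fair coin of influence at most $\tau\le1/50$, and a parameter $\sigma\in(0,1/2]$. The constants in the introduction use $\sigma=1/2$.

### 4.1 Pipeline

**Setup Phase.** Generate the cryptographic keys and publish $\omega=(s_y)_{y\in\mathcal R}$. The $s_y$ are independent, with
$$\Pr[s_y>z]=\varphi(z):=(1+\sigma z)e^{-z}\qquad(z\ge0).$$

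**Commitment Phase.** Each provider posts a commitment to $w_i$ and sends the opening to the analyst. Providers may act in any order.

**Proof Generation Phase.** The analyst publishes $y$ and proves knowledge of a vector $w'$ with $F(\omega,w')=y$. Each entry other than $\bot$ must open the corresponding commitment. At most $t_0$ nonempty slots may be assigned $\bot$.

**Verification Phase.** The verifier checks the proof against $y$, $\omega$ and the board.

With $t_1$ corrupted or absent providers, this pipeline realizes the adaptive model with $t=t_0+t_1$. It realizes the omission model when no provider is corrupted. For the static model we take $t_0=0$, so an unopened commitment blocks the release, as it does in [KF25].

### 4.2 Main Circuit

After checking the commitments, the circuit evaluates the following rule on the submitted records $x\in\mathcal X_\bot^m$ and seeds.

1. Compute weights $f_x(y)$ with the $\mathsf{Weight}$ module.
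2. Compute numbers $U_y\in[0,1]$ with the $\mathsf{Noise}$ module.
3. Output the first minimizer of $s_yU_y^\sigma/f_x(y)$. A zero weight gives the value $+\infty$.

### 4.3 Implementation Details

**$\mathsf{Weight}$ Module.** For a pure DP mechanism, set $f_x=p_x$. For the exponential mechanism, set $f_x(y)=\exp(\varepsilon u(x,y)/(2\Delta u))$, which defines the same rule. For an $(\varepsilon,\delta)$-DP mechanism, set
$$f_x(y)=\max_{|T|\le t}\ \min_{|T'|\le t}\ e^{\varepsilon(|T'|-|T|)}\,p_{x\setminus(T\cup T')}(y).\tag{2}$$

**$\mathsf{Noise}$ Module.** Split every seed into infinitely many independent blocks. Applying the coin to the $j$-th blocks of all providers gives the $j$-th collective coin. For each $y$, using disjoint sets of these coins, form:

- exponent bits $a_1,a_2,\dots$, each equal to one coin;
- mantissa bits $b_1,b_2,\dots$, where $b_k$ is the XOR of $k$ coins.

Let $G$ be the number of leading zeros of $(a_k)$, and let $D=\sum_k2^{-k}b_k$. Set
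$$U_y=2^{-G-1}(1+D).\tag{3}$$
This value is nondecreasing in every bit. On honest seeds, the $U_y$ are independent and uniform on $[0,1]$. The XORs keep the density of $D$ bounded when colluders bias the coins, which is needed for privacy at small $\varepsilon$.

## 5 Security and Utility Analysis

### 5.1 Security and Privacy Analysis

**Integrity Guarantees.** Put $\lambda_\pm=1\pm24\sigma\tau$ and $\Lambda=\lambda_+/\lambda_-$. Since $24\sigma\tau\le0.24$, we have $\Lambda\le e^{50\sigma\tau}<2$.

**Lemma 5.1 (Race).** Fix weight vectors $0\le f^-\le f^+$ with $f^-(\mathcal R)>0$. Let $W$ contain every minimizer in Step 3 that arises from some attainable seeds and some weight vector between $f^-$ and $f^+$. Then
$$\Pr[y\in W]\le\Lambda\frac{f^+(y)}{f^-(\mathcal R)},\qquad\Pr[W=\{y\}]\ge\frac{f^-(y)}{\Lambda f^+(\mathcal R)}.$$

*Proof.* Condition on $\omega$, which fixes $B$ in the static model. The value of a collective coin, and whether it is open, depend only on its own seed blocks. Call a bit open if any of its coins is open.

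Obtain $U_y^-$ by setting all open bits to 0, and $U_y^+$ by setting them to 1. Every attainable value of $U_y$ lies between these two. The pairs $(U_y^-,U_y^+)$ are independent across $y$.

The bits of $U_y^-$ are independent. An exponent bit is zero with probability at most $1/2+\tau$, and mantissa bit $k$ with probability at most $1/2+k\tau$. So $U_y^-$ is stochastically at least the variable $V_\tau$ of Lemma A.1. Likewise, $U_y^+$ is stochastically at most $V_{-\tau}$.

If $y\in W$, then $f^+(y)>0$ and
$$\frac{s_y(U_y^-)^\sigma}{f^+(y)}\le\frac{s_{y'}(U_{y'}^+)^\sigma}{f^-(y')}\qquad\text{for all }y'\ne y.$$
This event is monotone in each variable. Its probability can only increase if we replace $U_y^-$ by $V_\tau$ and the $U_{y'}^+$ by independent copies of $V_{-\tau}$. These laws do not depend on $\omega$, so after averaging over $\omega$ the numerators are independent.

By Lemma A.1, we may then replace the left numerator by an exponential of rate $\lambda_+$ and the right numerators by exponentials of rate $\lambda_-$. Hence
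$$\Pr[y\in W]\le\frac{\lambda_+f^+(y)}{\lambda_+f^+(y)+\lambda_-\sum_{y'\ne y}f^-(y')}\le\Lambda\frac{f^+(y)}{f^-(\mathcal R)}.$$

Conversely, $W=\{y\}$ if $s_y(U_y^+)^\sigma/f^-(y)<s_{y'}(U_{y'}^-)^\sigma/f^+(y')$ for all $y'\ne y$. When $f^-(y)>0$, the same comparisons bound this probability from below by
$$\frac{\lambda_-f^-(y)}{\lambda_-f^-(y)+\lambda_+\sum_{y'\ne y}f^+(y')}\ge\frac{f^-(y)}{\Lambda f^+(\mathcal R)}.\qquad\square$$

For approximate DP, put $\gamma=81\,t\,m^{2t}\delta$.

**Lemma 5.2 (Filter).** Let $\mathcal M$ be $(\varepsilon,\delta)$-DP with $t\varepsilon\le1$, and define $f$ by (2). For every $x\in\mathcal X_\bot^m$ there is a function $h\ge0$ with $h(\mathcal R)\le\gamma$ such that, for every $x'$ at distance $k\le t$ from $x$,
$$e^{-2k\varepsilon}p_x-h\ \le\ f_{x'}\ \le\ e^{2k\varepsilon}p_x+h.$$

*Proof.* Define
$$h_0=\sum_{1\le|J|\le2t}\Big[\big(p_{x\setminus J}-e^{|J|\varepsilon}p_x\big)_++\big(e^{-|J|\varepsilon}p_x-p_{x\setminus J}\big)_+\Big].$$
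There are at most $m^{2t}$ sets $J$. By (1), each contributes total mass at most $4te^{2t\varepsilon}\delta$. Thus $h=e^{t\varepsilon}h_0$ has mass at most $4e^3tm^{2t}\delta\le\gamma$. For every $|J|\le2t$,
$$e^{-|J|\varepsilon}p_x-h_0\le p_{x\setminus J}\le e^{|J|\varepsilon}p_x+h_0.$$

Let $B$ be the set of $k$ positions where $x'$ differs from $x$. Then $x'\setminus J=x\setminus J$ whenever $J\supseteq B$.

For the upper bound, fix $T$ and choose $T'=B$. The inner minimum in (2) is at most
$$e^{\varepsilon(k-|T|)}\big(e^{\varepsilon(k+|T|)}p_x+h_0\big)\le e^{2k\varepsilon}p_x+h.$$
For the lower bound, choose $T=B$. Every $T'$ then gives at least
$$e^{\varepsilon(|T'|-k)}\big(e^{-\varepsilon(k+|T'|)}p_x-h_0\big)\ge e^{-2k\varepsilon}p_x-h.\qquad\square$$

**Theorem 5.3 (Faithfulness).** The rule of Section 4 is:

1. $(2t\varepsilon+50\sigma\tau,\,0)$-faithful for every $\varepsilon$-DP mechanism;
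2. $(t\varepsilon+50\sigma\tau,\,0)$-faithful for the exponential mechanism;
3. $(4t\varepsilon+50\sigma\tau,\,O(\gamma))$-faithful for every $(\varepsilon,\delta)$-DP mechanism with $t\varepsilon\le1$.

*Proof.* Apply Lemma 5.1 and sum over $y\in S$. In each case, $f^-$ and $f^+$ enclose the weights of every attainable database, so $\emptyset\ne\mathsf{Out}\subseteq W$.

For (1), take $f^\pm=e^{\pm t\varepsilon}p_x$. For (2), take $f^\pm=e^{\pm t\varepsilon/2}f_x$.

For (3), we may assume $\gamma\le1/20$, since otherwise the claim is trivial. Take $f^+=e^{2t\varepsilon}p_x+h$ and $f^-=(e^{-2t\varepsilon}p_x-h)_+$, with $h$ from Lemma 5.2. The two probabilities in Definition 3.1 are respectively at most and at least
$$\Lambda\frac{e^{2t\varepsilon}p_x(S)+\gamma}{e^{-2t\varepsilon}-\gamma}\qquad\text{and}\qquad\frac{e^{-2t\varepsilon}p_x(S)-\gamma}{\Lambda(e^{2t\varepsilon}+\gamma)}.$$
Since $t\varepsilon\le1$, these are within $O(\gamma)$ of $(\Lambda e^{4t\varepsilon})^{\pm1}p_x(S)$. $\square$

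**Privacy Guarantees.**

**Theorem 5.4 (Privacy).** In the three cases of Theorem 5.3, the rule is respectively $(3\varepsilon/\sigma,0)$-private, $(3\varepsilon/(2\sigma),0)$-private, and $(3\varepsilon/\sigma,O(\gamma/\sigma))$-private. In the first two cases, the guarantee holds conditionally on each $\omega$.

*Proof.* Fix a blind deviation and condition on $\omega$. The $U_y$ are independent. By Lemma A.2, each has a continuous distribution function $\Phi_y$ with
$$\Phi_y(\kappa v)\le\kappa^{3/2}\Phi_y(v)\qquad(\kappa\ge1).\tag{4}$$
Under weights $f$, a candidate $y$ of positive weight wins exactly when $U_y<v$, up to a null event, where
$$v=\Big(\frac{f(y)}{s_y}\min_{y'\ne y}\frac{s_{y'}U_{y'}^\sigma}{f(y')}\Big)^{1/\sigma}.$$
Changing every weight by a factor within $e^{\pm a}$ changes $v$ by a factor within $e^{\pm2a/\sigma}$. By (4), each winning probability changes by a factor within $e^{\pm3a/\sigma}$. Taking $a=\varepsilon$ and $a=\varepsilon/2$ proves the first two cases.

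The same formula gives a stability property. If only the weight of $y$ is multiplied by $\rho\le1$, then
$$\Pr[y\text{ wins before but not after}\mid\omega]\le\big(1-\rho^{3/(2\sigma)}\big)\Pr[y\text{ wins before}\mid\omega].\tag{5}$$

Now fix nonzero weight vectors $g,g'$, with pointwise maximum $\overline g$ and minimum $\underline g$. Suppose the winner $y$ under $\overline g$ still wins when its own weight is lowered to $\underline g(y)$. Then it wins under both $g$ and $g'$.

The seeds of a blind deviation are attainable. So Lemma 5.1 shows that, averaged over $\omega$, candidate $y$ wins under $\overline g$ with probability at most $2\overline g(y)/\overline g(\mathcal R)$. Using (5) and $1-\rho^{3/(2\sigma)}\le\frac3{2\sigma}(1-\rho)$, we obtain
$$\Pr[g\text{ and }g'\text{ have different winners}]\le\frac3\sigma\cdot\frac{\|g-g'\|_1}{\overline g(\mathcal R)}.\tag{6}$$

For the third case, again assume $\gamma\le1/20$. Let $x,x'$ be the two adjacent databases, including the coalition's fixed entries. Let $g$ be $f_{x'}$ clipped pointwise to $[e^{-\varepsilon}f_x,e^\varepsilon f_x]$.

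Lemma 5.2 with $k=0$ gives $\|f_x-p_x\|_1\le\gamma$, and the same holds for $x'$. Therefore
$$\|g-f_{x'}\|_1\le2\delta+(3+e)\gamma\le6\gamma.$$
By (6), the winners under $g$ and $f_{x'}$ differ with probability $O(\gamma/\sigma)$. For every $\omega$, the winning probabilities under $g$ and $f_x$ are within a factor $e^{3\varepsilon/\sigma}$. These two facts give the claim. $\square$

**Finite Precision and Cryptographic Guarantees.**

**Theorem 5.5.** Let $\sigma=1/2$. Use the majority coin with $t\le\sqrt m/100$, or the static coin of Lemma A.3 with $t\le cm/\log^2m$ for a small constant $c$. Suppose a circuit of size $C_f$ computes all values $\ln f_x(y)$ to within $2^{-K}$ and flags zero weights.

Then the rule has a finite version satisfying Theorems 5.3 and 5.4, with $\eta$ increased by $O(2^{-K})$ and the additive errors increased by $n2^{-\Omega(K)}$. Its honest output law changes by at most $n2^{-\Omega(K)}$ in total variation. Its size is $O(C_f)+mn\cdot\mathrm{poly}(K)$ for majority, and $O(C_f)+n\cdot\mathrm{poly}(m,K)$ for the static coin.

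*Proof.* Maximize $\ln f_x(y)-\ln s_y-\frac12\ln U_y$. Publish $\ln s_y$ clipped to $[-K,K]$ and rounded to $K$ binary places. Keep $K$ exponent bits and $K$ mantissa bits, and compute $\ln U_y$ to $K$ places. For the static coin, stop the procedure of Lemma A.3(1) after $K$ pairs. This gives the stated sizes.

Except with probability $n2^{-\Omega(K)}$, three things hold:

- No $\ln s_y$ is clipped.
- Each candidate has, among its first $K$ exponent bits, a 1 that is not open.
- Each static coin has, among its first $K$ pairs, an unequal pair with neither member open.

On this event, every computed score on every attainable vector has error at most $\xi=O(2^{-K})$. The computed winner is then an exact minimizer for weights perturbed by $e^{\pm\xi}$. So the proof of Theorem 5.3 applies with $e^{\pm\xi}f^\pm$.

Under a blind deviation, the computed and exact winners agree if the exact winner survives lowering its weight by the factor $e^{-2\xi}$. By (5), this fails with probability $O(\xi)$. The claims on privacy and the output law follow. $\square$

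For the exponential mechanism, $C_f$ is just the cost of evaluating the scaled utilities. No table of exponentials is needed, and the utilities may be real-valued, a case left open in [KF25]. For the filter (2), $C_f$ includes $m^{O(t)}$ evaluations of the output probabilities.

**Theorem 5.6.** Instantiate the pipeline with a polynomial-size rule that is $(\varepsilon',\delta')$-private.

1. An honest analyst is accepted whenever at most $t_0$ posted commitments are unopened.
2. A polynomial-time adversary makes the verifier accept a value outside $\mathsf{Out}$ with negligible probability.
3. If the analyst is honest, the joint view of the verifier and a coalition as in Definition 3.2 is computationally $(\varepsilon',\delta'+\mathrm{negl})$-DP. This holds even if the coalition reads the board before choosing its seeds.

*Proof.* Part (1) is completeness of the argument system.

For (2), extract a witness $w'$. By binding, each entry of $w'$ in an honest slot is $w_i$ or $\bot$, except with negligible probability. The circuit enforces the omission limit, so $w'$ is attainable.

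For (3), first replace the proof by a simulated one. Then replace the honest commitments by commitments to zero, still computing the output from the true submissions. Zero knowledge and hiding make both changes indistinguishable. The coalition's seeds now depend only on $\omega$ and on independent randomness. Fixing that randomness gives a blind deviation, and the view is a post-processing of $(\omega,\text{output})$. $\square$

### 5.2 Utility Analysis

**Theorem 5.7.** On honest submissions, the output of the rule of Section 4 has law exactly $p_x$ in cases (1) and (2) of Theorem 5.3. In case (3), its law is within total variation $\gamma$ of $p_x$.

For the exponential mechanism, with probability at least $1-\beta$, every $y\in\mathsf{Out}$ satisfies
$$u(x,y)\ge\max_{y'}u(x,y')-2t\,\Delta u-\frac{2\Delta u}{\varepsilon}\Big(\ln\frac n\beta+\frac12\Big).$$

*Proof.* By Lemma A.1, the honest variables $s_yU_y^\sigma$ are independent standard exponentials. The output law is therefore $f_x/f_x(\mathcal R)$. In case (3), use $\|f_x-p_x\|_1\le\gamma$.

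The candidates whose utility is more than $a$ below the maximum have total $p_x$-probability at most $ne^{-\varepsilon a/(2\Delta u)}$. Apply Theorem 5.3(2) with $50\sigma\tau\le1/2$. $\square$

## 6 Lower Bounds

This section concerns arbitrary rules. It bounds the probability that a second valid result exists, and does not claim that one can be found efficiently.

**Theorem 6.1.** Suppose that on honest submissions the pair $(\omega,F(\omega,w))$ is $(\varepsilon',\delta')$-DP, with $0<\varepsilon'\le1$. Suppose the honest probabilities of some $S\subseteq\mathcal R$ differ by at least $1/2$ on two databases in $\mathcal X^m$ at distance $L$, and that $\delta'\le1/(8L)$. Then, in each attack model,
$$\mathrm{man}(F)\ge\max\Big\{\frac{\min(1,t/L)}8,\ \frac{\tau^*}{16\varepsilon'L}\Big\}.$$

*Proof.* Join the two databases by $\lceil L/t\rceil$ steps, each changing at most $t$ records. On some step, the probability of $S$ changes by at least $1/(2\lceil L/t\rceil)$. Run both ends of that step with the same $\omega$ and seeds.

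Omitting the changed positions gives a vector attainable from both ends. So whenever the honest outputs differ, one end has $|\mathsf{Out}|>1$. Hence $\mathrm{man}(F)\ge1/(4\lceil L/t\rceil)$, which gives the first bound.

For the second bound, choose adjacent $x,x'$ such that the probability of $S$ increases by at least $1/(2L)$ from $x$ to $x'$. Let $q(\omega)$ and $q'(\omega)$ be the two conditional probabilities of $S$, and put $A=\{\omega:q\le1/2\}$. Apply privacy to the events $A\times S$ and $A^c\times S^c$:
$$\mathbb E[(q'-q)\mathbf 1_A]\le(e^{\varepsilon'}-1)\,\mathbb E[q\mathbf 1_A]+\delta',$$
$$\mathbb E[(q'-q)\mathbf 1_{A^c}]\le(1-e^{-\varepsilon'})\,\mathbb E[(1-q)\mathbf 1_{A^c}]+\delta'.$$
Adding gives $1/(2L)\le2\varepsilon'\,\mathbb E\min(q,1-q)+2\delta'$. It follows that
$$\mathbb E[q(1-q)]\ge\frac1{16\varepsilon'L}.$$

For this $x$ and fixed $\omega$, the indicator that $F\in S$ is a coin of mean $q(\omega)$. By Lemma A.3(1), its influence is at least $\tau^*q(1-q)$. In the static model, choose $B(\omega)$ to attain this influence. Whenever the coin is open, $|\mathsf{Out}|>1$. Averaging over $\omega$ finishes the proof. $\square$

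**Corollary 6.2.** Let $n\ge4$, $m\ge(4/\varepsilon)\ln(3n)+2$, $t\varepsilon\le1$, $3\varepsilon\le\varepsilon'\le1$ and $\tau^*<1/50$. Consider the $(\varepsilon',0)$-private rules whose honest output is the median mechanism. In each attack model, both the infimum of their manipulability and the infimum of $\eta$ for which one is $(\eta,0)$-faithful equal
$$\Theta\big(t\varepsilon+\tau^*\varepsilon/\varepsilon'\big).$$

*Proof.* For the upper bound, use Theorems 5.3(2), 5.4 and 5.7 with $\sigma=3\varepsilon/(2\varepsilon')$.

For the lower bound, take a database with $k\le m/2$ zeros and $m-k$ ones. Candidate 1 has probability $e^{\varepsilon k/2}/(e^{\varepsilon k/2}+n-1)$. This is at most $1/4$ at $k=\lfloor(2/\varepsilon)\ln((n-1)/3)\rfloor$, and at least $3/4$ at $k=\lceil(2/\varepsilon)\ln(3(n-1))\rceil$. Both values lie in $[0,m/2]$ and differ by at most $7/\varepsilon$. Apply Theorem 6.1 and $\mathrm{man}(F)\le\eta$. $\square$

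The last theorem shows that approximate DP needs more than a better way of adding noise to a statistic.

**Theorem 6.3.** Let $\mathcal X=\{0,1\}^d$ and $\mathcal R\subset\mathbb R^d$. Suppose that when all providers are present, $F$ depends on the records only through their sum. Suppose also that on every database its honest output is within $\ell_\infty$ distance $\alpha$ of the sum with probability at least $3/4$. If $\mathrm{man}(F)\le1/4$ in the static model with $t=1$, then $2\alpha+1\ge\min(d,m)/3$.

*Proof.* We use a volume argument of the kind developed for deterministic rounding in [VDP+23]. For each $v\in\{0,\dots,m-1\}^d$, choose a database with sum $v$ and $x_1=0$, and let $B=\{1\}$. By averaging, we can fix $\omega$ and the seeds so that at least half of the vectors $v$ have an accurate output and $|\mathsf{Out}|=1$.

Let $A_y$ be the set of these vectors with output $y$. Provider 1 can add any element of $\{0,1\}^d$ to the sum while keeping its seed. So the rule equals $y$ throughout $A_y+\{0,1\}^d$. These enlarged sets are therefore disjoint subsets of $\{0,\dots,m\}^d$.

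Enlarge $A_y$ one coordinate at a time. Each nonempty line in the current direction has at most $2\alpha+1$ points and gains at least one. Thus
$$\tfrac12m^d\Big(1+\frac1{2\alpha+1}\Big)^d\le(m+1)^d.$$
Taking $d$-th roots gives $1+1/(2\alpha+1)\le(1+1/d)(1+1/m)\le1+3/\min(d,m)$. $\square$

For comparison, apply Theorem 5.3(3) to the rounded and clipped Gaussian mechanism, with $t=1$, a small constant $\varepsilon$, $\delta=m^{-3}$ and large $m$. The resulting rule has manipulability at most $1/4$ and error $O(\sqrt{d\log(2d)\log m})$. Its running time is exponential in $d$.

## 7 Conclusion

With one message per provider and a public random string, any pure DP mechanism with finite range can be protected against an analyst who sees all the coins, provided a coin of influence at most $1/50$ exists. The analyst gains only a constant multiple of the group privacy exponent plus the influence of that coin. For the median, in the regime of Corollary 6.2, both terms are necessary.

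Two restrictions remain. The result for approximate DP is informative only when $\delta\ll m^{-2t}/t$, and we do not know whether this is necessary. The circuit also visits every candidate, so efficient schemes for exponentially large ranges will need further ideas.

## A Lemmas

For $|\theta|\le1/50$, let $V_\theta$ be the value (3) formed from independent bits as follows. Each exponent bit is zero with probability $1/2+\theta$. Mantissa bit $k$ is zero with probability $1/2+k\theta$, clipped to $[0,1]$.

**Lemma A.1.** Let $s$ have tail $\varphi$ and be independent of $V_\theta$. Put $H_\theta(z)=\Pr[sV_\theta^\sigma>z]$. For $z\ge0$ and $0\le\tau\le1/50$,
$$H_0(z)=e^{-z},\qquad H_\tau(z)\ge e^{-(1+24\sigma\tau)z},\qquad H_{-\tau}(z)\le e^{-(1-24\sigma\tau)z}.$$

*Proof.* Since $V_0$ is uniform,
$$H_0(z)=\int_1^\infty(1+\sigma zv)e^{-zv}\,\frac{v^{-1/\sigma-1}}\sigma\,dv=\Big[-e^{-zv}v^{-1/\sigma}\Big]_1^\infty=e^{-z}.$$
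It now suffices to prove $H_{\theta+\tau}(z)\ge e^{-24\sigma\tau z}H_\theta(z)$ for $\theta\in\{-\tau,0\}$.

Couple $V_\theta$ and $V_{\theta+\tau}$ bit by bit, so that bits only change from 1 to 0. Use primes for the second variable. As $\theta\le0$, each original bit is 1 with probability at least $1/2$. Given that it is 1, an exponent bit changes with probability at most $2\tau$, and mantissa bit $k$ with probability at most $2k\tau$.

If the first 1 among the exponent bits survives, then $G'=G$. Otherwise $G'=G+1+G''$, where $G''$ is a fresh run of zeros, each of probability $q\le0.52$. We have $\mathbb E\,2^{G''/2}=(1-q)/(1-q\sqrt2)\le1.82$, so
$$\mathbb E\big[2^{(G'-G)/2}\mid G\big]\le1+2\tau(1.82\sqrt2-1)\le1+3.2\tau.$$
Independently of this,
$$\mathbb E\Big[\Big(\frac{1+D}{1+D'}\Big)^{1/2}\,\Big|\,D\Big]\le1+\tfrac12\mathbb E[D-D'\mid D]\le1+\tau\sum_kk2^{-k}=1+2\tau.$$
The product of the two bounds is at most $1+6\tau$.

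Put $Z=V_\theta^{-\sigma}$ and $Z'=V_{\theta+\tau}^{-\sigma}\ge Z$. Because $2\sigma\le1$, Jensen's inequality gives
$$\mathbb E[Z'/Z\mid G,D]\le(1+6\tau)^{2\sigma}\le1+12\sigma\tau.$$

Let $\widetilde{\mathbb E}$ be expectation under the measure reweighted by $\varphi(zZ)/H_\theta(z)$. This weight is a decreasing function of $Z$, and $V_\theta$ is stochastically at least $V_0$. Hence
$$\widetilde{\mathbb E}Z\le\mathbb EZ\le\mathbb EV_0^{-\sigma}=\frac1{1-\sigma}\le2,$$
and so $\widetilde{\mathbb E}[Z'-Z]\le24\sigma\tau$.

Finally, $\varphi(zZ')\ge\varphi(zZ)e^{-z(Z'-Z)}$. A second use of Jensen's inequality gives
$$H_{\theta+\tau}(z)\ge H_\theta(z)\,\widetilde{\mathbb E}\,e^{-z(Z'-Z)}\ge H_\theta(z)\,e^{-24\sigma\tau z}.\qquad\square$$

**Lemma A.2.** Under a blind deviation and conditionally on $\omega$, the distribution function $\Phi$ of $U_y$ is continuous and satisfies (4).

*Proof.* The collective coins remain independent. Each equals its honest value unless it is open, so its probability of being 1 lies in $[1/2-\tau,1/2+\tau]$. Hence $|2\Pr[b_k=1]-1|\le25^{-k}$.

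By considering dyadic intervals, $D$ has a density between $\prod_k(1-25^{-k})\ge23/24$ and $\prod_k(1+25^{-k})\le e^{1/24}$. Also, $G$ is almost surely finite, it is independent of $D$, and $\Pr[G>g]\ge\frac{12}{13}\Pr[G=g]$.

At almost every point $v=2^{-g-1}(1+a)$ with $0<a<1$, it follows that
$$\frac{v\Phi'(v)}{\Phi(v)}\le\frac{(1+a)e^{1/24}}{12/13+(23/24)a}\le\frac{13}{12}e^{1/24}<\frac32.$$
For $v>1$, the left side is zero. Integrating with respect to $\ln v$ gives (4). $\square$

**Lemma A.3.**

1. In each model, a coin of mean $q$ has influence at least $\tau^*q(1-q)$.
2. In the static model, there is a fair coin of influence $O(t\log^2m/m)$.
3. In each model, majority has influence at most $2t/\sqrt m$. In the omission and adaptive models, $\tau^*=\Omega(\min(1,t/\sqrt m))$.

*Proof.* (1) Let the coin have influence $\iota$ and mean $q\in(0,1)$. Following von Neumann, evaluate independent copies in pairs, and output the first bit of the first unequal pair. The result is fair, and it is open only if one of the copies examined in the honest run is open.

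Whether a pair is examined depends only on earlier pairs. The expected number of copies examined is $1/(q(1-q))$. Thus the new coin has influence at most $\iota/(q(1-q))$, and this quantity is at least $\tau^*$.

(2) Apply this procedure to the function in Fact 2.1, reading $\bot$ as 0.

(3) Let $m'$ be the largest odd number at most $m$. Take the majority of one bit from each of $m'$ providers, reading $\bot$ as 0. It is open only at the $2t$ central values of the number of ones. These have total probability at most $2t\sqrt{2/(\pi m')}\le2t/\sqrt m$.

For the lower bound, let $\mu$ be the law of the honest seed vector. We first show that every set $A$ of seed vectors has an outer vertex boundary satisfying
$$\mu(\partial A)\ge\frac{c_0\,\mu(A)(1-\mu(A))}{2\sqrt m}.\tag{7}$$

Draw two independent seed vectors. For $\zeta\in\{0,1\}^m$, let $r^\zeta$ take coordinate $i$ from vector number $\zeta_i$. Let $\alpha$ be the fraction of $\zeta$ with $r^\zeta\in A$. Each $r^\zeta$ has law $\mu$, so Fact 2.2 gives $\mu(\partial A)\ge c_0\mathbb E[\alpha(1-\alpha)]/\sqrt m$.

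Now take $\zeta,\zeta'$ independent and uniform, and let $\bar\zeta$ be the complement of $\zeta$. The vectors $r^\zeta$ and $r^{\bar\zeta}$ are independent. If they disagree on membership in $A$, one of them disagrees with $r^{\zeta'}$. Therefore $2\mu(A)(1-\mu(A))\le4\mathbb E[\alpha(1-\alpha)]$, which proves (7).

Finally, consider a fair coin with omission influence $\iota\le1/4$. Let $A_b$ be the set of seed vectors at which it is not open and has value $b$. Both sets have measure at least $1/4$. Their distance exceeds $t$, because two vectors within distance $t$ become equal when the differing positions are omitted.

For $0\le j\le t$, the $j$-neighborhood of $A_0$ therefore has measure in $[1/4,3/4]$. The outer boundaries of the first $t$ of these neighborhoods are disjoint and consist of vectors at which the coin is open. By (7), $\iota\ge3c_0t/(32\sqrt m)$. The adaptive model includes omissions, so the bound holds there too. $\square$
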